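\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Hidden regularity in $4D$-VAR]{Hidden Regularity in Unconstrained $4D$-VAR Problems with Pointwise Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $4D$-VAR problems with pointwise-in-space observations and an $L^2$ background term, without control constraints or Sobolev penalties. The model is autonomous. It is either a semilinear parabolic equation of at most cubic growth in dimension $d=2,3$, or the periodic three-dimensional Navier--Stokes system with Leray--Hopf solutions. The observations are $H^1$ in time, the background lies in the domain of the diffusion operator $A$, and the inverse covariance is a multiple of the identity plus a smoothing operator. We prove that minimizers exist and that their initial states belong to $H^1$. This holds for every window length in the semilinear case and for almost every window length in the Navier--Stokes case. For $d=3$ and diffusion coefficients that are constant near the sensors, we prove two further results. If the optimal state is a strong solution, which is automatic in the semilinear case, its initial value lies in $D(A^\theta)$ for all $\theta<1$ and matches the initial observations exactly; $\theta=1$ fails even for smooth data. For bounded data sufficiently close to a strong solution, the global minimizer is unique, strong, and Lipschitz continuous in the data.
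\end{abstract}
\maketitle

\section{Introduction}
Data assimilation (DA) estimates the state of an evolving system from a model and from measurements. In the four-dimensional variational method ($4D$-VAR) of Le Dimet and Talagrand~\cite{LT}, the initial state $u$ is chosen to balance its distance from a background $u_b$ against the misfit accumulated over a time window. If the measurements $z_j$ come from fixed stations $x_j$, the direct function space version of the method is
\begin{equation}\label{P}\tag{P}
\min\ J_T(y)=\frac12\int_0^T\sum_{j=1}^M|y(x_j,t)-z_j(t)|^2\,dt+\frac12\|y(0)-u_b\|_{B^{-1}}^2
\end{equation}
subject to
\begin{equation}\label{state}
\partial_ty+Ay+F(y)=\ell,\qquad y(0)=u\in L^2(\Omega),
\end{equation}
where $\|\cdot\|_{B^{-1}}$ is equivalent to the $L^2$-norm. In this paper \eqref{state} is a semilinear parabolic equation or the three-dimensional Navier--Stokes system.

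The background term in \eqref{P} does not control the observation term. Already for the heat equation in dimension three, the sharp bound $|y(x_j,t)|\le ct^{-3/4}\|u\|_{L^2}$ is not square integrable. For the Navier--Stokes system there are further obstacles. No control-to-state mapping is available on $L^2$, and the energy inequality at $t=0$ does not pass to the limit when the initial values converge only weakly.

Earlier work therefore modifies the problem. Castro and De los Reyes~\cite{CD} add a gradient penalty. For fluid models, Sobolev norms enter through the prior or through a regularization, see~\cite{CDRS,Korn,Nodet}. Clark, Katzourakis and Muha~\cite{CKM} optimize over a forcing term with fixed initial value and, in dimension three, assume a regularity estimate for the Navier--Stokes system. The closest work, and our starting point, is that of Castro, De los Reyes and Neitzel~\cite{CDN}. They keep the functional \eqref{P} and impose the constraint $\int_\Omega|u|^\beta\le b$ with $d<\beta<\frac{2d}{d-2}$. For bounded nonlinearities they obtain existence and first order conditions for $d=2,3$, and sufficient second order conditions for $d=2$.

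We show that, for sufficiently regular data, \eqref{P} produces by itself the regularity that the gradient penalty and the constraint are meant to enforce. Throughout, $\ell$ is bounded and independent of time, $z$ is $H^1$ in time, $u_b\in D(A)$, and $B^{-1}$ is a multiple of the identity plus a smoothing operator. These conditions on the data are stronger than those of~\cite{CDN}, while the models are more general.
\begin{enumerate}
\item \emph{Existence and finite energy} (Theorem~\ref{thm:exist}). Problem \eqref{P} has a solution, and every optimal control $\bar u$ belongs to $H^1$. For semilinear equations of at most cubic growth this holds for all $T$, so the constraint of~\cite{CDN} is inactive for large $b$ in the whole range of $\beta$. For the periodic Navier--Stokes system, with minimization over all Leray--Hopf solutions, it holds for almost all $T$ and data of any size.
\item \emph{Sharp regularity} (Theorems~\ref{thm:reg} and~\ref{thm:sharp}). Let $d=3$, let the diffusion coefficient be constant near the sensors, and let the optimal state be a strong solution. Then $\bar u\in D(A^\theta)$ for every $\theta<1$. In particular $\bar u$ is bounded and continuous. Moreover $\bar u(x_j)=z_j(0)$, whatever the weight of the background term. The endpoint $\theta=1$ fails for the heat equation with smooth data.
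\item \emph{Well-posedness} (Theorem~\ref{thm:wp}). Let $d=3$ with the same condition on the coefficient, and let $T$ be arbitrary. For bounded data close to a strong solution, \eqref{P} has exactly one global minimizer, and it depends Lipschitz continuously on the data in $L^2$.
\end{enumerate}

For the first result we compare a trajectory with its own time shifts. Dissipation lowers the background term at the rate $\|\nabla u\|_{L^2}^2$, and the shift raises the misfit only at a bounded rate. The use of a flow as a variation is familiar from the flow interchange technique~\cite{MMS}. Possible singularities at the end of the window are handled by Struwe's monotonicity trick~\cite{Struwe}. The second result rests on an equation for the residual, as in the representer method~\cite{Bennett}. Its principal part is the unbounded Hankel operator with kernel $(t+s)^{-3/2}$. Yafaev~\cite{Yafaev} studied the spectral theory of such operators by Laplace and Mellin transforms; here we need, and prove, a regularity theorem for the resolvent. The third result uses a small residual to control the nonconvex part of the cost, in the spirit of~\cite{ADH}. For distributed and boundary controls, boundedness of unconstrained minimizers was obtained by other means in~\cite{CW}.

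Section~2 contains the assumptions and known facts on the state equations. Sections~3, 4 and~5 prove the three results in turn.

\section{Standing assumptions and preliminaries}
We write $I=(0,T)$, and $c$ denotes a generic positive constant.

\subsection{Functional analytic framework}
The next two assumptions hold throughout.
\begin{assumption}\label{ass:model}
One of the following cases holds.
\begin{itemize}
\item[(S)] $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz domain and $H=L^2(\Omega)$. The operator $A=-\Div k\nabla$ has Dirichlet conditions and a symmetric, uniformly elliptic $k\in L^\infty(\Omega;\mathbb R^{d\times d})$. Moreover $F(y)=g(y)$, where $g\in C^2(\mathbb R)$ and $-c\le g'(s)\le c(1+s^2)$.
\item[(NS)] $\Omega=(\mathbb R/2\pi\mathbb Z)^3$, and $H$ is the space of divergence free $L^2$ fields with mean zero. Moreover $A=-\nu\Delta$ with $\nu>0$, and $F(y)=\mathbb P\Div(y\otimes y)$ with the Leray projection $\mathbb P$.
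\end{itemize}
In both cases $\ell\in H\cap L^\infty(\Omega)$ does not depend on time.
\end{assumption}
The norm of $H$ is $\|\cdot\|$. We put $X_\theta=D(A^\theta)$, $X_{-\theta}=X_\theta^*$, $\|v\|_\theta=\|A^\theta v\|$ and $V=X_{1/2}$. For bounded $t$ we have the usual bounds $\|e^{-tA}\|_{L^p\to L^q}\le ct^{-\frac32(\frac1p-\frac1q)}$, $p\le q$. Together with the spectral theorem they give $\|Ae^{-tA}f\|_{L^\infty}\le c|t|^{\theta-7/4}\|f\|_\theta$ for $\theta\le1$ and $|\arg t|\le\varphi<\pi/2$. By integration,
\begin{equation}\label{semigroup}
\begin{aligned}
\|e^{-tA}f\|_{L^\infty}&\le c|t|^{\theta-3/4}\|f\|_\theta&&\text{if }\theta<\tfrac34,\\
\|e^{-tA}f-f\|_{L^\infty}&\le c|t|^{\theta-3/4}\|f\|_\theta&&\text{if }\tfrac34<\theta\le1.
\end{aligned}
\end{equation}
Since $e^{-tA}f$ is continuous in $\Omega$, the elements of $X_\theta$ are bounded and continuous for $\theta>\frac34$.

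\begin{assumption}\label{ass:data}
The points $x_1,\dots,x_M\in\Omega$ are distinct, and $Cv:=(v(x_j))_{j=1}^M$. The observations satisfy $z\in H^1_{\rm loc}([0,\infty))$, and $u_b\in X_1$. The operator $B^{-1}=\alpha\,\mathrm{Id}+K$ is self-adjoint and coercive on $H$, with $\alpha>0$ and $K\in\mathcal L(H,X_1)$. We write $\|v\|_{B^{-1}}^2=(B^{-1}v,v)$.
\end{assumption}
This covers $B=\alpha^{-1}\mathrm{Id}+B_0$ with a nonnegative self-adjoint $B_0\in\mathcal L(H,X_1)$. Some regularity of $u_b$ is needed for our conclusions, since $\bar u=u_b$ when the observations are generated by the background.

\subsection{Solution concepts and known results}
\begin{definition}
In case (S), $\mathcal Y$ is the set of solutions of \eqref{state} in $C([0,\infty);H)\cap H^1_{\rm loc}((0,\infty);H)\cap L^2_{\rm loc}((0,\infty);X_1)$; there is exactly one for each $u\in H$. In case (NS), $\mathcal Y$ is the set of Leray--Hopf solutions. These are the weakly continuous weak solutions $y\colon[0,\infty)\to H$ in $L^2_{\rm loc}([0,\infty);V)$ such that
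\[
\tfrac12\|y(t)\|^2+\int_s^t\|y\|_V^2\le\tfrac12\|y(s)\|^2+\int_s^t(\ell,y)\qquad\text{for all }t\ge s
\]
holds for $s=0$ and for almost every $s>0$.

A time $s$ is \textbf{admissible} for $y$ if $y_s:=y(s+\cdot)\in\mathcal Y$. We call $y$ \textbf{strong} on $[s,T]$ if $y\in H^1(s,T;H)\cap L^2(s,T;X_1)\hookrightarrow C([s,T];V)$.
\end{definition}

\begin{proposition}\label{prop:known}
Let $T,\rho>0$. The following hold with constants that depend on $T$, $\rho$ and the model.
\begin{itemize}
\item[(i)] If $y\in\mathcal Y$ and $\|y(0)\|\le\rho$, then almost every time is admissible,
\[
\sup_I\|y\|+\int_0^T\big(\|y\|_V^2+\|y\|_1^{2/3}\big)\le c,
\]
and $\frac12\|y(\tau)\|^2+\int_0^\tau\|y\|_V^2\le\frac12\|y(0)\|^2+c\tau$ for $\tau\le T$.
\item[(ii)] A sequence in $\mathcal Y$ with bounded initial values has a subsequence that converges in $L^2_{\rm loc}([0,\infty);H)$, weakly in $L^2_{\rm loc}([0,\infty);V)$, and weakly in $H$ at every time. The limit $y$ is weakly continuous, and almost every time is admissible for it. If $y(s_n)\to y(0)$ in $H$ along admissible times $s_n\to0$, then $y\in\mathcal Y$.
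\item[(iii)] If $y\in\mathcal Y$ and $\|y(0)\|_V\le\rho$, then $y$ is strong with $\|y\|_V\le c$ on some $[0,t_*]$, $t_*=t_*(\rho)>0$. If $y$ is strong with $\|y\|_V\le\rho$ on $[0,T]$, then $\|y(t)\|_{L^\infty}\le ct^{-1/4}$ there. In case (S) one may take $t_*=T$, and $\|y(0)\|\le\rho$ implies $\|y(t)\|_V\le ct^{-1/2}$.
\item[(iv)] The initial values of the solutions that are strong on $[0,T]$ form an open subset of $V$. On this set the solution map is continuously differentiable into $H^1(I;H)\cap L^2(I;X_1)$. Its derivative $h\mapsto\eta_h$ is given by
\[
\partial_t\eta_h+A\eta_h+F'(y)\eta_h=0,\qquad\eta_h(0)=h.
\]
\item[(v)] Let $y^\dagger$ be strong on $[0,T]$. There are $c,\varepsilon>0$, depending on $y^\dagger$, such that every $y\in\mathcal Y$ satisfies $\|y-y^\dagger\|_{L^2(I;V)}\le c\|y(0)-y^\dagger(0)\|$. If $\|y(s)-y^\dagger(s)\|_V\le\varepsilon$ at an admissible $s<T$, then $y$ is strong with $\|y-y^\dagger\|_V\le1$ on $[s,T]$.
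\end{itemize}
\end{proposition}
For (S) these facts follow from the theory of gradient flows~\cite{Brezis} and Duhamel's formula. For (NS) we refer to~\cite{RRS,Temam}; the bound in $L^{2/3}(I;X_1)$ is due to Foias, Guillop\'e and Temam~\cite{FGT}. The last statement of (ii) follows by letting $s_n\to0$ in the energy inequality for (NS), and by continuous dependence for (S). Part (iv) is the implicit function theorem.

By (i), $Cy(t)$ is defined for almost every $t$. Thus $J_T\colon\mathcal Y\to[0,\infty]$ is well defined, and \eqref{P} means the minimization of $J_T$ over $\mathcal Y$. For a minimizer $\bar y$ we write $\bar u=\bar y(0)$.

\section{$4D$-VAR Problem: Existence and finite energy}
\subsection{Comparison with shifted trajectories}
\begin{lemma}\label{lem:shift}
Let $y\in\mathcal Y$, and let $T$, $J_T(y)$, $\|u_b\|_1$ and $\|z\|_{H^1(I)}$ be at most $\rho$. Then, for every admissible $\tau\in(0,T)$,
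\begin{equation}\label{shift}
J_{T-\tau}(y_\tau)+\frac12\int_0^\tau\big(\alpha\|y\|_V^2+|Cy-z|^2\big)\,dt\le J_T(y)+c(\rho)\,\tau .
\end{equation}
\end{lemma}
\begin{proof}
Put $u=y(0)$ and $v=y(\tau)$. Both are bounded in $H$. As $K$ is self-adjoint,
\[
\tfrac12\|v-u_b\|_{B^{-1}}^2-\tfrac12\|u-u_b\|_{B^{-1}}^2
=\tfrac\alpha2\big(\|v\|^2-\|u\|^2\big)+\big(v-u,\tfrac12K(v+u-2u_b)-\alpha u_b\big).
\]
By Proposition~\ref{prop:known}(i), the first term on the right is at most $-\alpha\int_0^\tau\|y\|_V^2+c\tau$. The second is at most $c\|v-u\|_{-1}$. We have $X_1\hookrightarrow L^\infty$, and $g(y)$, respectively $(y\cdot\nabla)y$, has $L^1$-norm at most $c(1+\|y\|_V^{3/2})$. Hence the state equation and Young's inequality give
\[
c\|v-u\|_{-1}\le c\int_0^\tau\big(1+\|y\|_V^{3/2}\big)\le\frac\alpha2\int_0^\tau\|y\|_V^2+c\tau .
\]
For the observation term,
\[
\|Cy_\tau-z\|_{L^2(0,T-\tau)}\le\|Cy-z\|_{L^2(\tau,T)}+\tau\|z'\|_{L^2(I)} .
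\]
We square this inequality and add the estimates.
\end{proof}

\subsection{Existence of an optimal control}
The value function $m(T):=\inf_{\mathcal Y}J_T$ is nondecreasing. It is finite because there is a global strong solution; in case (NS) take a stationary one. We define
\[
D(T):=\limsup_{\tau\downarrow0}\frac{m(T)-m(T-\tau)}{\tau}\in[0,\infty].
\]

\begin{theorem}\label{thm:exist}
Let Assumptions~\ref{ass:model} and~\ref{ass:data} hold. If $D(T)<\infty$, then \eqref{P} has a solution, and every solution satisfies
\begin{equation}\label{H1}
\bar u\in V,\qquad\|\bar u\|_V^2\le c\,(1+D(T)).
\end{equation}
The constant is uniform for bounded $T$, $\|u_b\|_1$ and $\|z\|_{H^1(I)}$. In case (S), $D(T)<\infty$ for every $T>0$. In case (NS), $\int_0^{T_1}D(T)\,dT\le m(T_1)$ for all $T_1>0$, so $D(T)<\infty$ for almost every $T>0$.
\end{theorem}
\begin{proof}
Let $y^n$ be a minimizing sequence, and let $y$ be the limit of a subsequence as in Proposition~\ref{prop:known}(ii). Almost every $\tau$ is admissible for all $y^n$, and then $J_{T-\tau}(y^n_\tau)\ge m(T-\tau)$. Lemma~\ref{lem:shift} and weak lower semicontinuity yield
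\[
\frac\alpha2\int_0^\tau\|y\|_V^2\,dt\le m(T)-m(T-\tau)+c\tau\qquad\text{for a.e. }\tau\in I.
\]
So there are times $s_n\to0$, admissible for $y$, with $\|y(s_n)\|_V^2\le c(1+D(T))$. Since $y(s_n)\rightharpoonup y(0)$ in $H$, the value $y(0)$ satisfies \eqref{H1}. Since $V$ is compactly embedded in $H$, the convergence is strong in $H$. Therefore $y\in\mathcal Y$.

Next, $|Cv|\le c\|v\|_{7/8}\le c\|v\|^{1/8}\|v\|_1^{7/8}$. By H\"older's inequality and Proposition~\ref{prop:known}(i), $\int_0^T|Cy^n-Cy|^{2/3}\to0$. Along a subsequence $Cy^n\to Cy$ almost everywhere, and Fatou's lemma gives $J_T(y)\le m(T)$. Thus $y$ is a minimizer. Applied to a constant sequence, the argument gives \eqref{H1} for every minimizer.

The integral bound on $D$ is Lebesgue's theorem for monotone functions. In case (S), let $\tau<T/2$ and $J_{T-\tau}(y)\le m(T)+1$. Then $y(0)$ is bounded in $H$, so $|Cy|\le c$ on $[T/2,T]$ by Proposition~\ref{prop:known}(iii). Hence
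\begin{equation}\label{mLip}
m(T)\le J_T(y)\le J_{T-\tau}(y)+c\tau .
\end{equation}
Taking the infimum over $y$ shows that $D(T)\le c$.
\end{proof}

\begin{corollary}
In case (S), let $d<\beta<\frac{2d}{d-2}$. For all sufficiently large $b$, adding the constraint $\int_\Omega|u|^\beta\le b$ does not change the set of global solutions of \eqref{P}, and the constraint is inactive at each of them.
\end{corollary}
\begin{proof}
The set of optimal controls of \eqref{P} is nonempty and bounded in $V\hookrightarrow L^\beta(\Omega)$.
\end{proof}

\section{$4D$-VAR Problem: Sharp regularity in three dimensions}
From now on we also impose the following condition. It is automatic in case (NS).
\begin{assumption}\label{ass:3d}
We have $d=3$. In case (S), $k$ is constant in a neighborhood of each $x_j$.
\end{assumption}
For $0\le\varphi<\pi/2$ and a radius $t_0\in(0,T]$, we use the sets
\[
S_\varphi:=(0,T]\cup\{t\in\mathbb C:\ 0<|t|<t_0,\ |\arg t|<\varphi\}.
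\]
A function is called holomorphic on $S_\varphi$ if it is holomorphic in the open sector. For $\varphi=0$ this is no condition.

\subsection{Short time analysis of the state equation}
Put $(Of)(t)=Ce^{-tA}f$, and define the matrix function $G$ by $G(t+s)=Ce^{-tA}(Ce^{-sA})^*$.

\begin{lemma}\label{lem:trace}
We have $G(t)=t^{-3/2}\Lambda+G_1(t)$, where $\Lambda$ is diagonal with positive entries and $G_1\in C^\infty([0,\infty))$.
\end{lemma}
\begin{proof}
In case (S), let $\Theta_j$ be the Gaussian kernel of the constant matrix $k(x_j)$, centered at $x_j$. Let $\chi$ be a cutoff that equals one near $x_j$, vanishes at the other sensors, and is supported where $k=k(x_j)$. Then $f=(\partial_t+A)(\chi\Theta_j)$ is smooth in $t\ge0$ with values in $L^\infty$, and vanishes to infinite order at $t=0$. Hence
\[
e^{-tA}\delta_{x_j}-\chi\Theta_j(t)=-\int_0^te^{-sA}f(t-s)\,ds
\]
is smooth in $t\ge0$ with values in $L^\infty$. This gives the claim with $\Lambda_{jj}=(4\pi)^{-3/2}\det k(x_j)^{-1/2}$.

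In case (NS), the blocks of $G$ are
\[
G_{jl}(t)=(2\pi)^{-3}\sum_{n\in\mathbb Z^3\setminus\{0\}}\Big(\mathrm{Id}-\frac{n\otimes n}{|n|^2}\Big)e^{-\nu|n|^2t+in\cdot(x_j-x_l)} .
\]
Thus $G_{jl}'(t)=\nu(\mathrm{Id}\,\Delta-\nabla^2)\Theta(t,x_j-x_l)$, where $\Theta$ is the periodic heat kernel. By Poisson summation this equals $-\delta_{jl}t^{-1}(4\pi\nu t)^{-3/2}\mathrm{Id}$ plus a function in $C^\infty([0,\infty))$. So $\Lambda=\frac23(4\pi\nu)^{-3/2}\mathrm{Id}$.
\end{proof}

We will work with functions $r$ that satisfy
\begin{equation}\label{morrey}
\int_0^\tau|r|^2\,dt\le N^2\tau\qquad(0<\tau\le T).
\end{equation}
A dyadic decomposition gives $\int_0^T|r|t^{-\gamma}dt\le cN$ for $\gamma<1$. So $O^*r:=\int_0^T(Ce^{-sA})^*r(s)\,ds$ converges in $H$, and $(OO^*r)(t)=\int_0^TG(t+s)r(s)\,ds$. Let $U(\lambda)=\int_0^Te^{-\lambda t}r(t)\,dt$. By Lemma~\ref{lem:trace}, for $0<\tau\le1$,
\begin{equation}\label{laplace}
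\begin{aligned}
\|Ae^{-\tau A}O^*r\|^2&=\int_0^T\!\!\int_0^Tr(t)\cdot G''(t+s+2\tau)r(s)\,ds\,dt\\
&=\frac1{\Gamma(3/2)}\int_0^\infty\lambda^{5/2}e^{-2\tau\lambda}|\Lambda^{1/2}U(\lambda)|^2\,d\lambda+\mathcal O(N^2).
\end{aligned}
\end{equation}
If $|U(\lambda)|\le c\lambda^{-\theta-3/4}$ for $\lambda\ge1$ with $0<\theta<1$, then $\|Ae^{-\tau A}O^*r\|\le c\tau^{\theta-1}$. Consequently,
\begin{equation}\label{criterion}
|U(\lambda)|\le c\lambda^{-\theta-3/4}\ \ (\lambda\ge1)\quad\Longrightarrow\quad\|O^*r\|_{\theta'}\le c(\theta')\ \ \text{for all }\theta'<\theta .
\end{equation}

\begin{lemma}\label{lem:short}
Let $y$ be strong on $[0,T]$ and $u=y(0)$. Assume $\|y\|_{C(\bar I;V)}+\|u\|_{3/4-\mu}\le\rho$ with $0<\mu\le\frac14$. Set $(\varphi,\mu')=(0,0)$ in case (S) and $(\varphi,\mu')=(\pi/4,\mu)$ in case (NS). There is $t_0=t_0(\rho)$ such that $y$ and $\eta_h$, $h\in X_1$, extend holomorphically to $S_\varphi$ and satisfy there
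\begin{align}
\|y(t)-e^{-tA}u\|_{L^\infty}&\le c|t|^{1/2-\mu-\mu'},\label{esty}\\
\|\eta_h(t)-e^{-tA}h\|_{L^\infty}&\le c|t|^{-1/4-\mu'-\theta}\|h\|_{-\theta}\qquad(0\le\theta<1-\mu').\label{esteta}
\end{align}
For fixed $h$, the left-hand side of \eqref{esteta} is also bounded on $S_\varphi$.
\end{lemma}
\begin{proof}
Let $p\le q$ belong to $\{2,\infty\}$, and write $\omega_{pq}(t)=|t|^{-\frac12-\frac32(\frac1p-\frac1q)}$.

In case (NS), $\|e^{-tA}\mathbb P\Div\|_{L^p\to L^q}\le c\,\omega_{pq}(t)$ for bounded $t$ with $|\arg t|\le\pi/4$. For real $t$ this is the periodized bound for the gradient of the Oseen kernel, see~\cite{LR}. For complex $t$, factor out $e^{-(t-\re t/2)A}$, whose Gaussian kernel is bounded in $L^1$. We apply Picard iteration to Duhamel's formula, integrating along rays, in the norm $\sup|t|^{1/4}\|y(t)\|_{L^\infty}$ on the sector. The linear term is bounded by \eqref{semigroup}. The bilinear term has norm at most $ct_0^{1/4}$, since $\int_0^t(t-s)^{-1/2}s^{-1/2}ds=\pi$. For small $t_0$ the holomorphic iterates converge, and the limit extends $y$ by uniqueness in this norm.

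The same integral shows that $y-e^{-tA}u$ is bounded in $L^\infty$ on $S_\varphi$. This is also true in case (S), because $g(y)$ is bounded in $L^2$. In both cases \eqref{semigroup} now gives $\|y(t)\|_{L^\infty}\le c|t|^{-\mu}$. Thus $\|y\otimes y\|_{L^\infty}\le c|t|^{-2\mu}$, respectively $\|g(y)\|_{L^3}\le ct^{-\mu}$, and Duhamel's formula yields \eqref{esty}.

In case (S), $g'(y)$ is bounded in $L^3$. Hence in both cases
\[
\|e^{-tA}F'(y(s))\|_{L^p\to L^q}\le c|s|^{-\mu'}\omega_{pq}(t).
\]
Define
\[
\mathcal Kv(t)=\int_0^te^{-(t-s)A}F'(y(s))v(s)\,ds,\qquad
[v]_\theta=\sup_{S_\varphi}\big(|t|^\theta\|v(t)\|+|t|^{\theta+3/4}\|v(t)\|_{L^\infty}\big).
\]
To estimate the $L^\infty$-norm of $\mathcal Kv$, use $(p,q)=(2,\infty)$ for $|s|<|t|/2$ and $(p,q)=(\infty,\infty)$ otherwise. This gives
\begin{equation}\label{volterra}
[\mathcal Kv]_{\theta-1/2+\mu'}\le c_\theta[v]_\theta\qquad(\theta<1-\mu'),
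\end{equation}
where $c_\theta\to0$ as $\theta\to-\infty$ by dominated convergence. As $S_\varphi$ is bounded, the Neumann series of $(\mathrm{Id}+\mathcal K)^{-1}$ converges in each of these norms, and likewise in $\sup\|v\|_{L^\infty}$. Now $\eta_h+\mathcal K\eta_h=e^{-tA}h$ and $[e^{-tA}h]_\theta\le c\|h\|_{-\theta}$. The remaining claims follow from \eqref{volterra}.
\end{proof}

\subsection{Regularity for a Hankel equation}
The following notion measures decay at $t=0$ and analyticity on a single scale.

\begin{definition}
A real measurable function $\psi$ on $(0,T]$ has \textbf{order} $\vartheta$ and \textbf{bound} $N$ if there are $\varphi\in[0,\pi/2)$ and $\gamma\in\mathbb R$ such that $\psi$ is holomorphic on $S_\varphi$ and
\[
|\psi(t)|\le N|t|^\gamma\ \text{ on }S_\varphi,\qquad\vartheta=\frac12+\gamma+\frac\varphi{2\pi}.
\]
\end{definition}
By \eqref{semigroup} with $\varphi$ close to $\pi/2$,
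\begin{equation}\label{orderOf}
f\in X_\theta,\ \ \vartheta<\theta\le1\quad\Longrightarrow\quad Of=\text{constant}+\text{function of order }\vartheta,
\end{equation}
with bounds $c\|f\|_\theta$.

\begin{proposition}\label{prop:hankel}
Let $\kappa>0$ and $\frac14<\theta<1$. Let a real function $r$ satisfy \eqref{morrey} and
\begin{equation}\label{hankel}
r(t)+\kappa\int_0^T\frac{r(s)}{(t+s)^{3/2}}\,ds=\zeta_*+\sum_j\zeta_j(t)\qquad\text{a.e. in }I.
\end{equation}
Here $\zeta_*$ is a constant with $|\zeta_*|\le N$, and the finitely many $\zeta_j$ have order greater than $\theta$ and bound $N$.
\begin{itemize}
\item[(a)] If $\psi$ has order greater than $-\theta$ and bound $1$, and is a bounded function on its set $S_\varphi$, then $|\int_0^Tr\psi\,dt|\le cN$.
\item[(b)] The Mellin transform $R(w)=\int_0^Tr(t)t^{w-1}dt$ extends holomorphically to $\re w>\frac14-\theta$.
\end{itemize}
The constant depends only on $T,t_0,\kappa,\theta$, the number of terms, and the exponents and angles involved. It does not depend on $\sup|\psi|$.
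\end{proposition}
\begin{proof}
We write $w=\sigma+i\xi$ and $\sigma_0=\frac12-\theta\in(-\frac12,\frac14)$. A hat denotes the Mellin transform on $(0,\infty)$. All conditions on orders are strict, so we may decrease positive angles and $t_0$ slightly without changing notation.

\emph{Step 1: Passage to infinite sectors.} Let $\psi$ be holomorphic on $S_\varphi$ with $\varphi>0$, $|\psi|\le N|t|^\gamma$ and $\gamma>-2$. Consider the half-strip $\Pi=\{\re s\le\log t_0,\ |\im s|\le\varphi\}$. For real $x<\log t_0$, Cauchy's formula gives
\[
\psi(e^x)=\frac1{2\pi i}\int_{\partial\Pi}\psi(e^s)\frac{e^{-(s-x)^2}}{s-x}\,ds .
\]
Let $\psi^\sharp(e^x)$ be the contribution of the two horizontal sides. It is holomorphic for $|\im x|<\varphi$ and real for real $x$. In any smaller strip it is bounded by $cN\int_{-\infty}^{\log t_0}e^{\gamma s-(s-\re x)^2}ds$. The contribution of the vertical side decays like a Gaussian as $x\to-\infty$. After decreasing $\varphi$ we obtain
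\[
|\psi^\sharp(t)|\le cN\min\{|t|^\gamma,|t|^{-2}\}\quad(|\arg t|\le\varphi),\qquad|\psi(t)-\psi^\sharp(t)|\le cNt\quad(0<t\le T).
\]
Rotating the ray of integration gives
\begin{equation}\label{sector}
|\widehat{\psi^\sharp}(w)|\le cNe^{-\varphi|\xi|}\qquad\text{locally uniformly for }-\gamma<\sigma<2 .
\end{equation}
If $\psi$ is bounded, so is $\psi^\sharp$. In that case $\widehat{\psi^\sharp}$ is also holomorphic and exponentially decaying for $0<\sigma<2$.

\emph{Step 2: A difference equation.} Let $\zeta_1,\dots,\zeta_L$ be the terms in \eqref{hankel} with positive angles $\varphi_j$, and let $\gamma_j$ be their exponents. Extend $r$ by zero. On $(0,\infty)$, the left-hand side of \eqref{hankel} equals
\[
\zeta_*\mathbf 1_I+\zeta_0+\sum_{j=1}^L\zeta_j^\sharp,\qquad|\zeta_0(t)|\le cN\min\{t^{\gamma_0},t^{-3/2}\},\quad\gamma_0>-\sigma_0 .
\]
Put $Z_0=\zeta_*T^w/w+\widehat{\zeta_0}$ and $\varphi_0=0$, and let $Z_j=\widehat{\zeta_j^\sharp}$ for $j\ge1$. Define
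\[
Z=\sum_{j=0}^LZ_j,\qquad\sigma_j=\sigma_0+\frac{\varphi_j}{2\pi}\in[\sigma_0,\sigma_0+\tfrac14).
\]
The order condition says that $\sigma_j>-\gamma_j$. Hence $Z_j$ is holomorphic near the strip $\sigma_j\le\sigma\le1$, apart from a possible simple pole of $Z_0$ at $w=0$. In this strip $|Z_j|\le cNe^{-\varphi_j|\xi|}$ for $|\xi|\ge1$. By Plancherel's theorem, $Z_0$ has $L^2$-norm at most $cN$ on each vertical line in its strip with $\sigma\ne0$.

By \eqref{morrey}, $R$ is holomorphic for $\sigma>0$, and $|R|\le cN$ for $\frac12\le\sigma\le1$. Let $\kappa_1=\kappa/\Gamma(3/2)$. Fubini's theorem and the beta integral give, for $\frac12<\sigma<\frac32$,
\begin{equation}\label{difference}
R(w)+\kappa_1\Gamma(w)\Gamma(\tfrac32-w)R(w-\tfrac12)=Z(w).
\end{equation}
Solving for $R(w-\frac12)$ continues $R$ holomorphically to a neighborhood of $\sigma\ge\sigma_0-\frac14$, with local bounds $cN$. Indeed, the pole of $Z$ is cancelled by the zero of $1/\Gamma(w)$. This proves (b).

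\emph{Step 3: The homogeneous solution.} For $\xi>0$ define
\begin{equation}\label{W}
\begin{gathered}
W(w)=\frac{e^{i\pi w^2+aw}E(w)}{\Gamma(1-w)},\qquad a=2\log(2\pi\kappa_1)+\frac{3\pi i}2,\\
E(w)=(1-e^{2\pi iw})^{-w}(1+e^{2\pi iw})^{1/2-w}.
\end{gathered}
\end{equation}
We have $E(w)/E(w-\frac12)=(1-e^{2\pi iw})^{-1}$. So the quotient of the numerators of $W(w)$ and $W(w-\frac12)$ is
\[
\frac{2\pi i\kappa_1e^{i\pi w}}{1-e^{2\pi iw}}=-\frac{\kappa_1\pi}{\sin\pi w}=-\kappa_1\Gamma(w)\Gamma(1-w).
\]
Thus $W$ solves \eqref{difference} with $Z=0$. It has no zeros. For bounded $\sigma$ and $\xi\ge1$ we have $E=1+\mathcal O(\xi e^{-2\pi\xi})$, and Stirling's formula gives
\begin{equation}\label{Wsize}
|W(w)|\asymp\xi^{\sigma-1/2}e^{-(2\sigma+1)\pi\xi}.
\end{equation}
The function $\Psi=R/W$ satisfies
\begin{equation}\label{Psi}
\Psi(w)-\Psi(w-\tfrac12)=Z(w)/W(w)\qquad(\sigma_0+\tfrac14\le\sigma\le1,\ \xi\ge1).
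\end{equation}
Starting from the strip $\frac12\le\sigma\le1$ and using \eqref{Psi}, we obtain
\begin{equation}\label{crude}
|\Psi(w)|\le cN\xi e^{3\pi\xi}\qquad(\sigma_0-\tfrac14\le\sigma\le1,\ \xi\ge1).
\end{equation}

\emph{Step 4: Improving the growth rate.} For $|\sigma-\sigma_0|\le\frac14$, $\xi\ge1$ and $n\in\mathbb Z$, put
\[
\Phi(\sigma,\xi)=\Psi(w)-\sum_{j=0}^L\mathbf 1_{\{\sigma>\sigma_j\}}\frac{Z_j(w)}{W(w)},\qquad
\Phi_n(\xi)=\int_{\sigma_0-1/4}^{\sigma_0+1/4}\Phi(\sigma,\xi)e^{-4\pi in\sigma}d\sigma .
\]
Between the lines $\sigma=\sigma_j$ we have $\partial_\xi\Phi=i\partial_\sigma\Phi$. We integrate by parts. The terms at the two endpoints cancel by \eqref{Psi}, and only the jumps remain:
\[
\Phi_n'+4\pi n\Phi_n=i\sum_{j=0}^L\frac{Z_j}{W}(\sigma_j+i\xi)\,e^{-4\pi in\sigma_j}.
\]
By \eqref{Wsize} and the choice of $\sigma_j$, the right-hand side is bounded by $cN\xi e^{\varrho\xi}$, where
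\[
\varrho=(2\sigma_j+1)\pi-\varphi_j=2\pi(1-\theta)\in(0,4\pi).
\]
For $n\ge0$ we integrate this equation from $\xi=1$. For $n<0$ we integrate from infinity, which is possible because $e^{4\pi n\xi}\Phi_n(\xi)\to0$ by \eqref{crude}. In both cases
\[
|\Phi_n(\xi)|\le|\Phi_n(1)|+\frac{cN\xi e^{\varrho\xi}}{1+|n|}.
\]
Parseval's identity gives $\|\Phi(\cdot,\xi)\|_{L^2}\le cN\xi e^{\varrho\xi}$. By the mean value property, the same bound holds pointwise for $\xi\ge2$ on each interior line with $\sigma\ne\sigma_j$ for all $j$. We multiply by $W$. Using Step~2 for $|\xi|\le2$ and conjugation for $\xi\le-2$, we obtain
\begin{align}
|R(w)|&\le cN(1+|\xi|)e^{2\pi(\sigma_0-\sigma)|\xi|}&&\text{if }\sigma_0-\tfrac14<\sigma<\sigma_0,\label{left}\\
|R(w)-Z_0(w)|&\le cN(1+|\xi|)e^{-2\pi(\sigma-\sigma_0)|\xi|}&&\text{if }0<\sigma-\sigma_0\text{ is small},\ \sigma\ne0.\label{right}
\end{align}

\emph{Step 5: Proof of (a).} The function $R$ grows at most exponentially in $\sigma_0-\frac14\le\sigma\le\frac12$. So we may shift vertical contours in this strip after inserting a factor $e^{\varepsilon w^2}$, and then let $\varepsilon\downarrow0$. The order condition on $\psi$ reads $1+\gamma>\sigma_0-\varphi/(2\pi)$.

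Suppose that $\varphi=0$. Choose $\sigma<1+\gamma$ as in \eqref{right}. Then $R$ has $L^2$-norm at most $cN$ on this line. We shift the Mellin inversion integral from $\frac12$ to $\sigma$, and Plancherel's theorem gives $\|t^{\sigma-1/2}r\|_{L^2(I)}\le cN$. Since $t^{1/2-\sigma+\gamma}\in L^2(I)$, claim (a) follows.

Suppose that $\varphi>0$. By Step~1 we may replace $\psi$ by $\psi^\sharp$. Choose $\sigma$ with $\sigma_0-\varphi/(2\pi)<\sigma<\min\{\sigma_0,1+\gamma\}$. Parseval's formula on the line $\re w=\frac12$ and a shift of the contour give
\[
\int_0^Tr\psi^\sharp\,dt=\frac1{2\pi i}\int_{\re w=\sigma}R(w)\,\widehat{\psi^\sharp}(1-w)\,dw .
\]
Boundedness of $\psi$ is used only for this identity. Since $-\gamma<1-\sigma<2$ and $2\pi(\sigma_0-\sigma)<\varphi$, estimates \eqref{sector} and \eqref{left} bound the integral by $cN$.
\end{proof}

\subsection{First order conditions and regularity of optimal controls}
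\begin{theorem}\label{thm:reg}
Let Assumptions~\ref{ass:model}, \ref{ass:data} and~\ref{ass:3d} hold, and let $\bar y$ solve \eqref{P}. In case (NS), assume that $\bar y$ is strong on $[0,T]$. Then
\[
\bar u\in D(A^\theta)\quad\text{for all }\theta<1,\qquad\bar u(x_j)=z_j(0)\quad\text{for }j=1,\dots,M .
\]
Moreover,
\begin{equation}\label{regbounds}
\|\bar u\|_\theta\le c(\theta),\qquad\|\bar y\|_{L^\infty(I\times\Omega)}\le c,\qquad|z(t)-C\bar y(t)|\le ct^{1/8}\quad(t\in I).
\end{equation}
The constants are uniform for bounded $\|\bar y\|_{C(\bar I;V)}$, $\|u_b\|_1$ and $\|z\|_{H^1(I)}$.
\end{theorem}
\begin{proof}
In case (S), $\bar y$ is strong by Theorem~\ref{thm:exist} and Proposition~\ref{prop:known}(iii). Let $r=z-C\bar y$.

\emph{Step 1: The equation for the residual.} The solution $\bar y$ remains strong on $[0,T+t_*]$, and $C\bar y$ is bounded on $[T,T+t_*]$. For small $\tau$, optimality therefore gives
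\[
J_T(\bar y)\le J_T(\bar y_\tau)\le J_{T-\tau}(\bar y_\tau)+c\tau .
\]
By Lemma~\ref{lem:shift}, $r$ satisfies \eqref{morrey}. Proposition~\ref{prop:known}(iv) yields the first order condition
\begin{equation}\label{foc}
(B^{-1}(\bar u-u_b),h)=\int_0^Tr\cdot C\eta_h\,dt\qquad\text{for all }h\in V.
\end{equation}
Put $f=\bar u-\alpha^{-1}O^*r$, $e_0=C\bar y-O\bar u$ and $e_h=C\eta_h-Oh$. Then \eqref{foc} becomes
\begin{equation}\label{eqf}
\alpha(f,h)=\big(\alpha u_b-K(\bar u-u_b),h\big)+\int_0^Tr\cdot e_h\,dt,
\end{equation}
where $\alpha u_b-K(\bar u-u_b)\in X_1$. By Lemma~\ref{lem:trace},
\begin{equation}\label{eqr}
r(t)+\frac\Lambda\alpha\int_0^T\frac{r(s)\,ds}{(t+s)^{3/2}}=z(t)-\frac1\alpha\int_0^TG_1(t+s)r(s)\,ds-Of(t)-e_0(t).
\end{equation}
Each component has the form \eqref{hankel}. The first two terms on the right are a constant plus $\mathcal O(t^{1/2})$, that is, a constant plus a function of order $1$.

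\emph{Step 2: Bootstrap.} Let $\mathsf P(\vartheta)$ be the statement that $\|\bar u\|_\theta+\|f\|_\theta\le c(\theta)$ for all $\theta<\vartheta$. Estimate \eqref{esteta} with $\mu=\frac14$ gives $|e_h|\le ct^{-1/2-\theta}\|h\|_{-\theta}$ for $0\le\theta<\frac12$. So $\mathsf P(\frac12)$ follows from \eqref{morrey} and \eqref{eqf}.

Assume $\mathsf P(\vartheta)$ for some $\vartheta\in\{\frac12,\frac58,\frac34,\frac78\}$, and let $\vartheta<\theta<\vartheta+\frac18$. In Lemma~\ref{lem:short} we take $\mu=\frac14$ if $\vartheta=\frac12$. Otherwise we take $\mu$ slightly larger than $\max\{\frac34-\vartheta,0\}$. In each of the four cases
\[
\theta<1-\mu\qquad\text{and}\qquad\theta<\tfrac98-2\mu .
\]
By \eqref{esty}, $e_0$ has order $1-\mu$ in case (S) and $\frac98-2\mu$ in case (NS). Both exceed $\theta$. By \eqref{orderOf}, Proposition~\ref{prop:hankel} therefore applies to \eqref{eqr} with any exponent in $(\frac14,\vartheta)$.

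For $0\ne h\in X_1$, estimate \eqref{esteta} shows that $e_h$ has bound $c\|h\|_{-\theta}$ and order
\[
\frac14-\mu'+\frac\varphi{2\pi}-\theta\ \ge\ \frac18-\theta\ >\ -\vartheta .
\]
Hence $|\int_0^Tr\cdot e_h|\le c\|h\|_{-\theta}$, and \eqref{eqf} gives $\|f\|_\theta\le c$. This holds for all $\theta<\vartheta+\frac18$.

With this information on $f$, Proposition~\ref{prop:hankel} applies with any exponent $\theta\in(\vartheta,\vartheta+\frac18)$. For $\gamma\le0$ we have $|e^{-\lambda t}|\le c\lambda^\gamma|t|^\gamma$ in every sector of half-angle less than $\pi/2$. Part (a) thus gives $|U(\lambda)|\le c\lambda^\gamma$ whenever $-\theta-\frac34<\gamma\le0$. By \eqref{criterion}, $O^*r$ is bounded in $X_{\theta'}$ for all $\theta'<\theta$. This proves $\mathsf P(\vartheta+\frac18)$, and after four steps we reach $\mathsf P(1)$.

\emph{Step 3: The initial observations.} We use \eqref{semigroup} with $\theta=\frac78$ and \eqref{esty} with $\mu=\frac18$. They show that $\bar y$ is bounded and that $|r(t)-r_0|\le ct^{1/8}$, where $r_0=z(0)-C\bar u$. So $R(w)-r_0T^w/w$ is holomorphic for $\re w>-\frac18$. By Proposition~\ref{prop:hankel}(b), $R$ has no pole at $w=0$. Therefore $r_0=0$.
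\end{proof}

\begin{remark}
Analyticity in time is what starts the bootstrap in case (NS). For $\bar u\in V$, estimate \eqref{esty} on the real axis gives $e_0$ only the order $\frac12$, which yields no improvement. The sector supplies the gain of $\frac18$. In this case the conclusion is $\bar u\in H^s(\Omega)$ for all $s<2$.
\end{remark}

\subsection{Failure of the endpoint}
\begin{theorem}\label{thm:sharp}
Consider case (S) under Assumption~\ref{ass:3d}, with $M=1$, $g=0$, $\ell=0$, $u_b=0$ and $B^{-1}=\alpha\,\mathrm{Id}$. For every $T,\alpha>0$ there is $z\in C^\infty(\bar I)$ such that the unique optimal control does not belong to $D(A)$.
\end{theorem}
\begin{proof}
Take $W$ from \eqref{W} with $\kappa=\Lambda/\alpha$. Let the contour $\mathcal C$ run horizontally from $-\infty+i$ to $i$, and then vertically to $i\infty$. Define
\[
r(t)=\int_{\mathcal C}W(w)t^{-w}\,dw .
\]
On the horizontal part, $W$ decays faster than any exponential because of the factor $1/\Gamma(1-w)$. On the vertical part it decays by \eqref{Wsize}. So $r$ is smooth on $(0,\infty)$ and bounded on $(0,T]$.

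For $w\in\mathcal C$ and $0<t<T$, analytic continuation from $-\frac12<\re w<1$ gives
\[
\int_0^T\frac{s^{-w}\,ds}{(t+s)^{3/2}}=\frac{\Gamma(w+\frac12)\Gamma(1-w)}{\Gamma(3/2)}\,t^{-w-1/2}-\sum_{n\ge0}\binom{-3/2}{n}\frac{t^nT^{-w-n-1/2}}{w+n+\frac12}.
\]
We multiply by $\kappa W(w)$ and integrate over $\mathcal C$. By the homogeneous difference equation, the first term gives $-\int_{\mathcal C+1/2}W(w)t^{-w}dw$, which equals $-r(t)$ by Cauchy's theorem. Hence the left-hand side of \eqref{hankel} is a convergent power series for $t<T$. With Lemma~\ref{lem:trace} we conclude that
\[
z:=r+\alpha^{-1}OO^*r\in C^\infty(\bar I).
\]

We now compute $U(\lambda)$ for $\lambda\to\infty$. The part of $\mathcal C$ with $\re w\le-1$ contributes $\mathcal O(t)$ to $r$. On the remaining part $\mathcal C'$ we extend the Laplace integral to $(0,\infty)$, with an exponentially small error. This gives
\[
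U(\lambda)=\int_{\mathcal C'}e^{i\pi w^2+aw}E(w)\lambda^{w-1}\,dw+\mathcal O(\lambda^{-2}).
\]
The contribution of $E-1=\mathcal O(\xi e^{-2\pi\xi})$ can be moved to the half-line $\re w=-1$, so it is $\mathcal O(\lambda^{-2})$. In the remaining Gaussian integral, we deform $\mathcal C'$ to the ray from $-1+i$ in the direction $e^{i\pi/4}$. Adding the opposite ray costs $\mathcal O(\lambda^{-2})$. Therefore
\[
U(\lambda)=\frac{e^{i\pi/4}}{\lambda}\exp\Big(\frac{i(a+\log\lambda)^2}{4\pi}\Big)+\mathcal O(\lambda^{-2}).
\]
Since $\im a=3\pi/2$, we get $|U(\lambda)|=c_0\lambda^{-7/4}+\mathcal O(\lambda^{-2})$ with $c_0>0$.

Thus $\int_1^\infty\lambda^{5/2}|U|^2d\lambda=\infty$. This remains true for the real part or for the imaginary part of $r$, and we pass to that part of $r$ and $z$. By \eqref{criterion} and \eqref{laplace}, $u=\alpha^{-1}O^*r$ belongs to $V$ but not to $D(A)$. It satisfies \eqref{foc} with residual $r$. The cost is strictly convex, so $u$ is its only minimizer in $V$. By Theorem~\ref{thm:exist}, $u$ is the unique optimal control.
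\end{proof}

\section{$4D$-VAR Problem: Uniqueness and stability}
We finally consider data that are nearly consistent with a strong solution. This solution may be large, and the window is arbitrary. In case (NS) the minimization is still over all Leray--Hopf solutions.

\begin{theorem}\label{thm:wp}
Let Assumptions~\ref{ass:model}, \ref{ass:data} and~\ref{ass:3d} hold. Let $T,\rho>0$, and let $y^\dagger\in\mathcal Y$ be strong on $[0,T]$. There is $\delta>0$ such that the following holds for all data with
\[
\|u_b\|_1+\|z\|_{H^1(I)}\le\rho,\qquad J_T(y^\dagger)\le\delta^2 .
\]
Problem \eqref{P} has a solution. It is unique and strong on $[0,T]$, so Theorem~\ref{thm:reg} applies to it. For two such data sets $(u_b^i,z^i)$, $i=1,2$, the solutions satisfy
\begin{equation}\label{lipschitz}
\|\bar u^1-\bar u^2\|_{B^{-1}}^2+\|C\bar y^1-C\bar y^2\|_{L^2(I)}^2\le4\Big(\|u_b^1-u_b^2\|_{B^{-1}}^2+\|z^1-z^2\|_{L^2(I)}^2\Big).
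\end{equation}
\end{theorem}
\begin{proof}
All constants below are independent of $\delta\le\min\{1,T\}$.

\emph{Step 1: Minimizers exist and are strong.} Let $y\in\mathcal Y$ satisfy $J_{T'}(y)\le2\delta^2$ for some $T'\le T$. Then $\|y(0)-y^\dagger(0)\|\le c\delta$. Fix $s_0\in(0,T)$. By Proposition~\ref{prop:known}(v), there is an admissible $s<s_0$ with $\|y(s)-y^\dagger(s)\|_V^2\le c\delta^2/s_0$. If $\delta$ is small in terms of $s_0$, it follows that
\begin{equation}\label{late}
y\text{ is strong and }\|y-y^\dagger\|_V\le1\text{ on }[s_0,T].
\end{equation}
The choice $s_0=T/4$ gives $|Cy|\le c$ on $[T/2,T]$. Since $m(T-\tau)\le\delta^2$, this bound holds for near-minimizers of $J_{T-\tau}$. So $D(T)\le c$, as in \eqref{mLip}. By Theorem~\ref{thm:exist}, minimizers exist and satisfy $\|\bar u\|_V\le c$. They are therefore strong on a fixed interval $[0,t_*]$. We decrease $\delta$ and use \eqref{late} with $s_0<t_*$. Then every minimizer is strong on $[0,T]$, with $\|\bar y\|_{C(\bar I;V)}\le c$.

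Now \eqref{regbounds} holds uniformly. The residual $r=z-C\bar y$ also satisfies $\|r\|_{L^2(I)}\le\sqrt2\,\delta$. Splitting the integral at $t=\delta$, we find
\begin{equation}\label{small}
\int_0^T\frac{|r(t)|}{t}\,dt\le c\delta^{1/8}.
\end{equation}

\emph{Step 2: Comparison of two minimizers.} Let $\bar y^i$ be any minimizer for the $i$-th data set, with cost $J^i$ and residual $r^i$. Put $v=\bar y^2-\bar y^1$ and $h=v(0)$. Let $\omega=v-\eta_h$, where $\eta_h$ is the linearization at $\bar y^1$. We use the norms $[\cdot]_\theta$ from the proof of Lemma~\ref{lem:short} on the real interval $(0,T]$. Both states are bounded, so \eqref{volterra} holds with $\mu'=0$.

The function $v$ solves the linear equation with coefficient $\int_0^1F'(\bar y^1+sv)\,ds$. Hence $[v]_0\le c\|h\|$ and $[\,|v|^2]_{3/4}\le c\|h\|^2$. Moreover,
\[
(\omega+\mathcal K\omega)(t)=-\int_0^te^{-(t-s)A}\big(F(\bar y^2)-F(\bar y^1)-F'(\bar y^1)v\big)\,ds .
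\]
The bracket equals $\mathbb P\Div(v\otimes v)$ in case (NS), and it is bounded by $c|v|^2$ in case (S). The computation behind \eqref{volterra} gives $[\omega]_{1/4}\le c\|h\|^2$. In particular,
\[
|C\omega(t)|\le ct^{-1}\|h\|^2 .
\]
Let $\mathcal E^2=\|h\|_{B^{-1}}^2+\|Cv\|_{L^2(I)}^2$. We expand the cost and use \eqref{foc} and \eqref{small}. For small $\delta$,
\[
J^1(\bar y^2)-J^1(\bar y^1)=\frac12\mathcal E^2-\int_0^Tr^1\cdot C\omega\,dt\ge\frac12\mathcal E^2-c\delta^{1/8}\|h\|^2\ge\frac14\mathcal E^2 .
\]
Adding the same inequality with the indices exchanged gives
\[
\frac12\mathcal E^2\le\big(B^{-1}(u_b^2-u_b^1),h\big)+\int_0^T(z^2-z^1)\cdot Cv\,dt ,
\]
and \eqref{lipschitz} follows from the Cauchy--Schwarz inequality. For equal data we obtain $\bar u^1=\bar u^2$, and then $\bar y^1=\bar y^2$ on $[0,T]$ by Proposition~\ref{prop:known}(v).
\end{proof}

\end{document}
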